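\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\TT{{\mathbb{T}^d}}
\def\rr{{\mathbb{R}}}
\def\cA{{\mathcal{A}}}
\def\cP{{\mathcal{P}}}
\def\cU{{\mathcal{U}}}
\def\cW{{\mathcal{W}}}
\def\vp{{\varepsilon}}
\def\pp{{\partial}}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\osc}{osc}

\title{\bf Steering the Fokker--Planck equation on the torus by a bounded drift:\\ the bang-bang principle\\ and mean field planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the exact steering of the Fokker--Planck equation on the flat torus by a drift with values in a compact convex neighbourhood $K$ of the origin. For strictly convex $K$ we prove LaSalle's bang-bang principle: every reachable density is reached, in the same time, by a feedback with values in the extreme points of $K$. For such $K$ the minimal time control is also unique and bang-bang, whatever the reachable target. We then consider the mean field planning problem with a Lipschitz convex Hamiltonian, a monotone, possibly multivalued coupling and a bounded initial density. For every reachable target we solve the mean field system up to the last time at which some admissible control enters the interior of $K$. For strictly convex $K$, all admissible controls coincide after that time. For $C^1$ targets this time is either $0$ or the horizon, and the steering drift of least sup norm is unique and has constant modulus. The main tool is a logarithmic estimate for the gradient of the costate, valid for bounded measurable drifts.\smallskip\\
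{\bf Keywords:} mean field game, planning problem, Fokker--Planck equation, bang-bang principle, time optimal control.\\
{\bf MSC Codes:} 49N80, 35Q84, 49J30, 93B07.
\end{abstract}

\section{Introduction}

This paper deals with the planning version of the mean field game system,
\begin{equation}\label{mfg}
\begin{array}{ll}
\pp_t\rho-\nu\Delta\rho+\divv(u\rho)=0,\quad u\in H_q(t,x,\nabla p)&\mbox{in }Q_T,\\[1mm]
\pp_tp+\nu\Delta p+H(t,x,\nabla p)\in F(t,x,\rho)&\mbox{in }Q_T,\\[1mm]
\rho(0)=\rho_0,\quad\rho(T)=\rho_1,
\end{array}
\end{equation}
where $\nu>0$, $Q_T=(0,T)\times\TT$ and $\TT=\rr^d/\mathbb Z^d$. The coupling $F=\pp_rg$ is the subdifferential of a convex function, and
\begin{equation}\label{ham}
H(t,x,q)=\max\{u\cdot q-L(t,x,u);\ u\in K\}
\end{equation}
with $K$ compact and convex. Thus $H$ is Lipschitz in $q$, and both $H_q$ and $F$ may be multivalued. Each player follows
$$dX_t=u(t,X_t)dt+\sqrt{2\nu}\,dW_t,\qquad u\in K,$$
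and a planner wants the population to end with the prescribed density $\rho_1$.

Barbu \cite{Ba} treats mean field games with such Hamiltonians and couplings, on $\rr^d$, as optimality systems for the controlled Fokker--Planck equation. His terminal condition is $-p(T)\in G(x,\rho(T))$, where $G$ is the subdifferential of a finite convex function. System \eqref{mfg} is the limit case in which the graph of $G$ is a vertical line. It corresponds to the problem
\begin{equation}\label{prob}
{\rm Min}\Big\{J(u)=\int_{Q_T}\big(L(t,x,u)\rho^u+g(t,x,\rho^u)\big)dtdx;\ u\in K,\ \rho^u(T)=\rho_1\Big\},
\end{equation}
where $\rho^u$ is the density produced from $\rho_0$ by the drift $u$.

The planning problem is due to P.L.~Lions. In the second order case it was solved by Lions and by Porretta \cite{Po} for essentially quadratic Hamiltonians. First order problems are treated in \cite{GMST}, \cite{OPS}. The remaining second order cases, and the exact controllability of the Fokker--Planck equation for general data, are listed as open in \cite[Section 4]{GMST}. In these works the players may move arbitrarily fast. Local controllability to trajectories, with a drift acting on an open set, is proved in \cite{DL}.

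With a speed limit the reachable densities form a compact convex subset of $L^1$. This set has no interior, so the usual multiplier rule does not give a costate $p$. Two classical questions of control theory also arise. Can every reachable state be reached by controls with extreme values, as in LaSalle's theorem \cite{La} for linear systems in finite dimension? Is the fastest control unique? We prove the following, in every dimension.

\medskip\noindent
$1^\circ$ For strictly convex $K$, both answers are positive for every reachable target (Theorems \ref{t1} and \ref{t2}). For instance, whatever final density can be produced with speed at most $a$ can be produced with speed exactly $a$, by a feedback depending only on $(t,x)$.

\smallskip\noindent
$2^\circ$ For bounded $\rho_0$ and every reachable target, the solutions of \eqref{prob} satisfy \eqref{mfg} up to the last time $\Theta$ at which some admissible control lies in the interior of $K$ on a set of positive measure. For strictly convex $K$, all admissible controls coincide after $\Theta$ (Theorem \ref{t3}).

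\smallskip\noindent
$3^\circ$ For $C^1$ targets $\Theta$ is $0$ or $T$, and in the first case there is an abnormal multiplier (Theorem \ref{t4}). When $K$ is a ball, this gives a critical speed for the solvability of \eqref{mfg} and identifies the only drift which steers at that speed (Corollary \ref{c5}).

\medskip
We do not know whether $0<\Theta<T$ can occur for rougher targets. For sets $K$ with flat faces we obtain only the conditional bang-bang principle of Theorem \ref{t1}(a). The state space cannot be replaced by $\rr^d$ in Theorem \ref{t2} (Remark \ref{r6}).

The proofs rest on one fact: a drift which lies in the interior of $K$ on any set $E$ of positive measure can exactly correct every small error made earlier. By duality, this amounts to observing $\nabla p$ on $E$ for the equation $\pp_tp+\nu\Delta p+u\cdot\nabla p=0$. The coefficient $u$ is the control itself, so it is only measurable in $t$ and $x$.

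Observability of the solution, rather than of its gradient, is known from measurable space-time sets for analytic coefficients \cite{AEWZ}, \cite{EMZ}. For bounded drifts it is known from the product of an open set and a measurable set of times \cite{PW}. The closest results are those of Zhu \cite{Zh}, for $d=1$, and of M.~Wang and C.~Zhang \cite{WZ}. They observe the solution of a heat equation with a bounded space-time potential on an arbitrary set of positive measure. We need a first order term and must observe the gradient alone, and we prove the required estimate in Section \ref{s7}. The proof combines the Gaussian frequency of Poon \cite{Pn} and Escauriaza, Fern\'andez and Vessella \cite{EFV} with the induction on the doubling index which Logunov and Malinnikova \cite{LM} devised for elliptic equations.

\bigskip\noindent{\bf Notation.} The norm of $L^m=L^m(\TT)$ is $|\cdot|_m$, and $|\cdot|_\infty$ also denotes the sup norm in $(t,x)$. We write $\cP$ for the set of probability densities on $\TT$, $\osc f=\max f-\min f$, and $P_t=e^{\nu t\Delta}$. The closed ball of centre $x$ and radius $r$ is $B(x,r)$. For an interval $I$, $\cW I$ is the space of functions $p$ such that $p,\nabla p,D^2p,\pp_tp\in L^m(I'\times\TT)$ for all $m<\infty$ and all compact intervals $I'\subset I$. A sequence bounded in all these norms has a subsequence along which $p$ and $\nabla p$ converge uniformly on each $I'\times\TT$.

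\section{The controlled Fokker--Planck equation and its adjoint}\label{s2}

Throughout, $K$ is compact and convex, with $B(0,a_0)\subset K\subset B(0,a)$ for some $a_0>0$. Its support function is $h(q)=\max_{u\in K}u\cdot q$. We denote by $\cU$ the set of measurable $u:Q_T\to K$, and call $u$ {\it unsaturated} at the points where it belongs to the interior of $K$.

We first collect standard facts, which follow from Duhamel's formula, the Gaussian bounds of \cite{Ar} and the $L^m$ theory of \cite{LSU}. Let $b$ be measurable with $|b|\le a$. The constants below do not depend on $b$. For $z_0\in L^1$ and bounded $w$, the problem
\begin{equation}\label{fp}
\pp_tz-\nu\Delta z+\divv(bz+w)=0,\qquad z(s)=z_0,
\end{equation}
has a unique distributional solution $z\in C([s,T];L^1)$.

\begin{itemize}
\item[(P1)] On $[s+\delta,T]\times\TT$ the function $z$ is H\"older continuous, with H\"older norm at most $C_\delta(|z_0|_1+|w|_\infty)$.
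\item[(P2)] If $w=0$, then $|z(t)|_1\le|z_0|_1$, $|z(t)|_\infty\le C|z_0|_\infty$ and $|z(t)-P_{t-s}z_0|_1\le C\sqrt{t-s}\,|z_0|_1$. If also $z_0\in\cP$, then $z(t)\in\cP$, and $z\ge c_\delta>0$ for $t\ge s+\delta$.
\item[(P3)] Let $\widetilde H(t,x,q)$ be measurable in $(t,x)$ and $a$-Lipschitz in $q$, with $\widetilde H(\cdot,\cdot,0)$ bounded. For bounded $f$ and smooth $\phi$, the problem $\pp_tp+\nu\Delta p+\widetilde H(t,x,\nabla p)=f$, $p(T)=\phi$, has a unique solution in $\cW[0,T]$. Its norms are at most $C_m(\|\phi\|_{C^2}+|f|_\infty+|\widetilde H(\cdot,\cdot,0)|_\infty)$.
\item[(P4)] Let $p\in\cW[s,s']$ satisfy
\begin{equation}\label{ineq}
|\pp_tp+\nu\Delta p|\le a|\nabla p|+R .
\end{equation}
Equivalently, $\pp_tp+\nu\Delta p+b\cdot\nabla p=f$ with $|b|\le a$, $|f|\le R$. For each constant $c$, the norms of $p-c$ in $\cW[s,s'-\delta]$ are at most $C_{m,\delta}(|p(s')-c|_1+R)$. If $R=0$, then $\max p(t)$ is nondecreasing and $\min p(t)$ is nonincreasing.
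\end{itemize}

For $z$ as in \eqref{fp} and $p\in\cW[s,s']$ we have
\begin{equation}\label{dual}
\Big[\int_\TT pz\,dx\Big]_s^{s'}=\int_s^{s'}\!\!\int_\TT\big(z(\pp_tp+\nu\Delta p+b\cdot\nabla p)+w\cdot\nabla p\big)dxdt .
\end{equation}

Fix $\rho_0\in\cP$. By (P1), (P2) and uniqueness,
\begin{equation}\label{stab}
u_n\to u\mbox{ weak}^*\mbox{ in }\cU\ \Longrightarrow\ \rho^{u_n}\to\rho^u\mbox{ uniformly on }[\delta,T]\times\TT,\ \forall\delta>0.
\end{equation}
The equation is linear in $(\rho,u\rho)$. Hence, for $u,v\in\cU$, the control
\begin{equation}\label{mix}
\frac{\rho^uu+\rho^vv}{\rho^u+\rho^v}\in\cU\quad\mbox{has the trajectory}\quad\frac{\rho^u+\rho^v}2 .
\end{equation}
If $K$ is strictly convex, this control is unsaturated wherever $u\ne v$.

The next proposition is the main analytic step. It is proved in Section \ref{s7}.

\begin{proposition}\label{p1}
Let $0<\tau\le1$, and let $p\in\cW[t,t+\tau]$ satisfy \eqref{ineq} with $R=0$. If $p(t+\tau)$ is not constant, then neither is $p(t)$, and
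\begin{equation}\label{log}
\int_\TT\log\frac{|\nabla p(t)|_\infty}{|\nabla p(t,x)|}\,dx\le C\Big(\frac1\tau+\log\frac{\osc p(t+\tau)}{\osc p(t)}\Big),\qquad C=C(d,\nu,a).
\end{equation}
\end{proposition}

\begin{proposition}\label{p2}
Let $E\subset(s,s')\times\TT$ have positive measure. There is $C=C(E,s,s',d,\nu,a)$ such that every $p\in\cW[s,s']$ satisfying \eqref{ineq} obeys
$$\osc p(s)\le C\Big(\int_E|\nabla p|\,dtdx+R\Big).$$
\end{proposition}

\begin{proof}
Write \eqref{ineq} as a linear equation, as in (P4), and subtract its solution with zero value at $s'$. By (P3), this reduces the proof to $R=0$. Then $o(t)=\osc p(t)$ is nondecreasing.

Let $E_t$ be the slice of $E$ at time $t$. Choose $\mu>0$ such that $I=\{t;\,|E_t|\ge\mu\}$ has positive measure. The integrand in \eqref{log} is nonnegative and $o(t)\le\sqrt d\,|\nabla p(t)|_\infty$. Jensen's inequality on $E_t$ therefore gives $k=k(\mu,d,\nu,a)$ such that
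$$o(t)^{1+k}\le e^{k/\tau}o(t+\tau)^k\int_{E_t}|\nabla p(t)|dx,\qquad t\in I,\ \tau\le\min(1,s'-t).$$
Distinguishing whether or not $o(t)\le\vp\,o(t+\tau)$, we get
\begin{equation}\label{eps}
o(t)\le\vp\,o(t+\tau)+\vp^{-k}e^{k/\tau}\int_{E_t}|\nabla p(t)|dx,\qquad\forall\vp>0 .
\end{equation}

We conclude by the telescoping argument of \cite{PW}. Take $\lambda\in(0,1)$ with $k(\lambda^{-2}-1)\le\frac12$, and a density point $\bar t\in(s,s')$ of $I$. Put $t_j=\bar t-\lambda^j\delta$ and $d_j=t_{j+1}-t_j$. For small $\delta$ we have $t_0>s$, $d_j\le1$ and $|I\cap(t_j,t_{j+1})|\ge d_j/2$ for all $j\ge0$.

Set $w_j=e^{-A/d_j}$ with $A=2(1+k/\lambda)$. Use \eqref{eps} with $\tau=d_{j+1}$ and $\vp=w_{j+2}/w_j$, and average over $I\cap(t_j,t_{j+1})$. Since $w_j\vp^{-k}e^{k/\tau}\le e^{-1/d_j}\le d_j/2$, this yields
$$w_jo(t_j)-w_{j+2}o(t_{j+2})\le\int_{t_j}^{t_{j+1}}\!\!\int_{E_t}|\nabla p|\,dxdt .$$
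Summing over even $j$ gives $w_0\,o(s)\le\int_E|\nabla p|\,dtdx$.
\end{proof}

\begin{proposition}\label{p3}
Let $u\in\cU$ be unsaturated on a subset of positive measure of $(s,s')\times\TT$. There is $\vp>0$ such that every $\widetilde\rho\in\cP$ with $|\widetilde\rho-\rho^u(s)|_1<\vp$ can be steered on $[s,s']$ to $\rho^u(s')$ by a $K$-valued drift.
\end{proposition}

\begin{proof}
For small $\delta$ the set
\begin{equation}\label{setE}
E=\{(t,x);\ s+\delta<t<s',\ B(u(t,x),\delta)\subset K\}
\end{equation}
has positive measure. Put $z_0=\widetilde\rho-\rho^u(s)$, which has mean zero. Let $p$ solve $\pp_tp+\nu\Delta p+u\cdot\nabla p=0$ with a smooth value at $s'$. By Proposition \ref{p2},
$$\Big|\int_\TT p(s)z_0\,dx\Big|\le|z_0|_1\osc p(s)\le C\vp\int_E|\nabla p|\,dtdx .$$
The Hahn--Banach theorem gives a field $w$, vanishing outside $E$, such that $|w|_\infty\le C\vp$ and $\int_Ew\cdot\nabla p=-\int_\TT p(s)z_0$ for all such $p$. By \eqref{dual}, the solution of \eqref{fp} with $b=u$ satisfies $z(s')=0$.

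On $E$ we have $\rho^u\ge c_\delta$ and $|z|\le C\vp$. Define $\widetilde u=u+w/(\rho^u+z)$ on $E$ and $\widetilde u=u$ elsewhere. For small $\vp$ this drift takes values in $K$. The function $\rho^u+z$ solves the Fokker--Planck equation with drift $\widetilde u$, and it joins $\widetilde\rho$ to $\rho^u(s')$.
\end{proof}

\section{The main results}

Let $K$ be as in Section \ref{s2} and $\rho_0\in\cP$. For $u\in\cU$ we define the {\it last unsaturated time}
$$\theta(u)=\min\{t\in[0,T];\ u\in\pp K\mbox{ a.e. in }(t,T)\times\TT\}.$$

\begin{theorem}[Bang-bang principle]\label{t1}
Let $U$ be a compact set whose convex hull is $K$, and let $u\in\cU$.
\begin{itemize}
\item[\rm(a)] There is $\bar u\in\cU$ which takes values in $U$ for $t<\theta(u)$, equals $u$ for $t>\theta(u)$, and satisfies $\rho^{\bar u}(T)=\rho^u(T)$.
\item[\rm(b)] Suppose that $\pp K\subset U$, which is automatic if $K$ is strictly convex. For every closed set $Z\subset[0,T]$ of measure zero there is a $U$-valued control $\bar u$ such that $\rho^{\bar u}(t)=\rho^u(t)$ for all $t\in Z\cup\{T\}$.
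\end{itemize}
\end{theorem}

\begin{theorem}[Minimal time]\label{t2}
Let $\rho_1\ne\rho_0$ be reachable from $\rho_0$ in some time by a $K$-valued drift. Then there is a least such time $T^*>0$. Every control which reaches $\rho_1$ at time $T^*$ takes values in $\pp K$ a.e. in $Q_{T^*}$. If $K$ is strictly convex, this control is unique.
\end{theorem}

For the planning problem we make the following hypotheses.
\begin{itemize}
\item[(i)] $L:Q_T\times K\to\rr$ is bounded, measurable in $(t,x)$, convex and continuous in $u$, and $H$ is given by \eqref{ham}.
\item[(ii)] $g:Q_T\times\rr\to\rr$ is measurable in $(t,x)$, convex in $r$, and bounded on $Q_T\times[-R,R]$ for each $R$. We set $F=\pp_rg$.
\item[(iii)] $\rho_0\in\cP\cap L^\infty$.
\end{itemize}
There is no growth condition on $g$. We put
$$\cA=\{u\in\cU;\ \rho^u(T)=\rho_1\},\qquad\Theta=\sup\{\theta(u);\ u\in\cA\},$$
and call the elements of $\cA$ {\it admissible}. For $S\le T$ we consider the relations
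\begin{equation}\label{sys}
\begin{array}{c}
\pp_tp+\nu\Delta p+H(t,x,\nabla p)=\eta,\\[1mm]
u\in H_q(t,x,\nabla p),\quad\eta\in F(t,x,\rho^u),\quad\mbox{a.e. in }(0,S)\times\TT .
\end{array}
\end{equation}
A {\it solution} of \eqref{mfg} is a triple $u\in\cA$, $p\in\cW[0,T)$, $\eta\in L^\infty(Q_T)$ which satisfies \eqref{sys} with $S=T$.

\begin{theorem}[Planning problem]\label{t3}
Assume {\rm(i)--(iii)} and $\cA\ne\emptyset$.
\begin{itemize}
\item[\rm(a)] Problem \eqref{prob} has a solution. If $\Theta>0$, there are $p\in\cW[0,\Theta)$ and $\eta\in L^\infty(Q_T)$ such that every solution $u$ of \eqref{prob} satisfies \eqref{sys} with $S=\Theta$. In particular, \eqref{mfg} has a solution if $\Theta=T$.
\item[\rm(b)] If $K$ is strictly convex, all admissible controls coincide a.e. in $(\Theta,T)\times\TT$.
\item[\rm(c)] If some admissible control takes values in $\lambda K$ with $0<\lambda<1$, then $\Theta=T$, and in {\rm(a)} one can take $\nabla p\in L^1(Q_T)$.
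\item[\rm(d)] If $(u,p,\eta)$ solves \eqref{mfg} and $\nabla p\in L^1(Q_T)$, then $u$ solves \eqref{prob}. If $g$ is strictly convex in $r$, all such solutions have the same density.
\end{itemize}
\end{theorem}

The assumption in (c) is the usual Slater condition, under which Proposition \ref{p2} is not needed. By (a), it suffices for existence that the constraint be inactive on sets of positive measure arbitrarily close to time $T$. For $C^1$ targets there is a complete alternative.

\begin{theorem}\label{t4}
Let $\rho_0\in\cP$, $\rho_1\in C^1(\TT)$ and $\cA\ne\emptyset$. Exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] Some admissible control takes values in $\lambda K$ with $0<\lambda<1$, so that $\Theta=T$.
\item[\rm(b)] There is $\psi\in\cW[0,T)$, with $\nabla\psi\in L^1(Q_T)$ and $\nabla\psi(t,\cdot)\ne0$ a.e. for every $t<T$, such that
\begin{equation}\label{abn}
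\pp_t\psi+\nu\Delta\psi+h(\nabla\psi)=0,\qquad u\cdot\nabla\psi=h(\nabla\psi)\ \mbox{ a.e.},\ \ \forall u\in\cA .
\end{equation}
Then $\Theta=0$, and $\cA$ has a single element if $K$ is strictly convex.
\end{itemize}
\end{theorem}

The model case is $K=B(0,a)$. If $L=0$, then $H=a|q|$, and this is the system with free boundary $\{\nabla p=0\}$ singled out in \cite{Ba}.

\begin{corollary}\label{c5}
Let $\rho_0,\rho_1\in\cP$, where $\rho_1\in C^1(\TT)$ is positive and $\rho_1\ne P_T\rho_0$. Among all bounded drifts steering $\rho_0$ to $\rho_1$ in time $T$, exactly one has the least sup norm $a^*>0$. It has the form
$$u=a^*\frac{\nabla\psi}{|\nabla\psi|},\qquad\pp_t\psi+\nu\Delta\psi+a^*|\nabla\psi|=0,\qquad\nabla\psi\ne0\ \mbox{a.e.}$$
If $K=B(0,a)$ and {\rm(i)--(iii)} hold, then \eqref{mfg} has no solution for $a<a^*$, and has a solution with $\nabla p\in L^1(Q_T)$ for $a>a^*$.
\end{corollary}

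\begin{remark}\label{r6}\rm
Theorem \ref{t2} is false on $\rr^d$. If $\rho_0$ has compact support, then $X_T-\sqrt{2\nu}\,W_T$ is bounded, so $R^{-2}\log\mathbb P(|X_T|>R)\to-1/(4\nu T)$ as $R\to\infty$. The target thus determines $T$, and every control is time optimal.
\end{remark}

\begin{remark}\rm
Theorem \ref{t1}(b) fails for sets $Z$ of positive measure. Take $d=1$, $U=\{-a,a\}$ and a smooth nonconstant $\rho_0$ with $\nu|\rho_0'|<a\rho_0$. The drift $u=\nu\rho_0'/\rho_0$ keeps $\rho_0$ fixed. If $\rho^{\bar u}=\rho_0$ on $Z$, then $\pp_t\rho^{\bar u}=0$ in $H^{-1}$ for a.e. $t\in Z$, so $\bar u\rho_0=\nu\rho_0'+c(t)$. Hence $\bar u(t,\cdot)$ is continuous, and so equal to $a$ or to $-a$ everywhere. By periodicity $\rho_0$ is then constant, a contradiction.
\end{remark}

\section{Proof of Theorems \ref{t1} and \ref{t2}}

\noindent{\it Proof of Theorem {\rm\ref{t1}}.} (a) We may assume that $\theta(u)>0$. Choose $0=t_0<t_1<\dots$ increasing to $\theta(u)$ such that $u$ is unsaturated on a subset of positive measure of each strip $(t_j,t_{j+1})\times\TT$. Let $\vp_j$ be given by Proposition \ref{p3} on this strip. We decrease these numbers so that $\vp_j\to0$.

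Suppose that a $U$-valued $\bar u$ has been defined on $(0,t_j)$ and that
\begin{equation}\label{ind}
|\rho^{\bar u}(t_j)-\rho^u(t_j)|_1<\vp_j ,
\end{equation}
which is trivial for $j=0$. By Proposition \ref{p3}, some $K$-valued drift on $(t_j,t_{j+1})$ steers $\rho^{\bar u}(t_j)$ to $\rho^u(t_{j+1})$. The $U$-valued functions are weak$^*$ dense in the $K$-valued ones. By \eqref{stab}, applied on this strip, we can therefore extend $\bar u$ with values in $U$ so that \eqref{ind} holds for $j+1$.

This defines $\bar u$ for $t<\theta(u)$, and we put $\bar u=u$ afterwards. Both trajectories are continuous in $L^1$. By \eqref{ind} they agree at $\theta(u)$, and hence at $T$.

(b) Apply (a) on each component $(s,s')$ of $(0,T)\setminus Z$, with initial state $\rho^u(s)$. Since $\pp K\subset U$, we obtain a $U$-valued drift $\bar u$ there which steers $\rho^u(s)$ to $\rho^u(s')$. Let $u_n$ equal $\bar u$ on the first $n$ components and $u$ elsewhere. Then $\rho^{u_n}=\rho^u$ on $Z\cup\{T\}$. As $Z$ is a null set, $u_n\to\bar u$ a.e., and \eqref{stab} completes the proof.\hfill$\Box$

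\bigskip\noindent{\it Proof of Theorem {\rm\ref{t2}}.} By (P2), $\rho^u(t)\to\rho_0$ in $L^1$ as $t\to0$, uniformly in $u$. So the infimum $T^*$ is positive. It is attained, by weak$^*$ compactness and \eqref{stab}.

We use the time shift argument known for linear systems \cite{Fa}, \cite{MS}. Suppose that an optimal $u$ is unsaturated on a subset of positive measure of $(s,T^*)\times\TT$, with $s>0$. For $0<r<s$, let $\widetilde\rho$ be the solution with drift $u$ which starts from $\rho_0$ at time $r$. By (P2),
$$|\widetilde\rho(s)-\rho^u(s)|_1\le|\rho_0-\rho^u(r)|_1\to0\quad\mbox{as }r\to0 .$$
For small $r$, Proposition \ref{p3} continues $\widetilde\rho$ from time $s$ so that it reaches $\rho_1$ at $T^*$. Translating time by $r$, we reach $\rho_1$ in time $T^*-r$, which is impossible. Hence $u\in\pp K$ a.e.

If $K$ is strictly convex, two different optimal controls would give, by \eqref{mix}, an optimal control which is unsaturated on a set of positive measure.\hfill$\Box$

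\section{Proof of Theorem \ref{t3}}

We omit the arguments $(t,x)$ of $L,H,g,F$. By (iii) and (P2), the densities $\rho^u$, $u\in\cU$, are uniformly bounded. Hence $J$ is bounded on $\cU$, and all elements of $F(\rho^u)$ are bounded by one constant $C_0$.

Let $J_S$ denote the integral in \eqref{prob} restricted to $(0,S)$. Suppose that $v\in\cU$, $p\in\cW[0,S]$ and $\eta$ satisfy \eqref{sys}, with $v$ in place of $u$. For any $u\in\cU$ put
$$\Lambda=H(\nabla p)+L(u)-u\cdot\nabla p\ge0,\qquad\Gamma=g(\rho^u)-g(\rho^v)-\eta(\rho^u-\rho^v)\ge0 .$$
By \eqref{dual}, $\big[\int p\rho^u\big]_0^S=\int_0^S\!\int\rho^u(\eta+L(u)-\Lambda)$. The same formula holds for $v$, with $\Lambda=0$. Subtracting gives
\begin{equation}\label{gap}
J_S(u)-J_S(v)=\int_0^S\!\!\int_\TT(\rho^u\Lambda+\Gamma)dxdt+\int_\TT p(S)\big(\rho^u(S)-\rho^v(S)\big)dx .
\end{equation}

We penalize the terminal constraint, as in \cite{ACC}, \cite{Po}. The penalized inclusion is solved by a set-valued fixed point argument of the kind used in \cite{OS}.

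\begin{lemma}
For each $\vp>0$ there are $u_\vp\in\cU$, $p_\vp\in\cW[0,T]$ and $\eta_\vp$ which satisfy \eqref{sys} with $S=T$ and $p_\vp(T)=\vp^{-1}P_2(\rho_1-\rho^{u_\vp}(T))$.
\end{lemma}

\begin{proof}
The set $\cU\times\{|\eta|\le C_0\}$ is convex, and it is compact and metrizable in the weak$^*$ topology. Given $(u,\eta)$ in it, let $p$ solve the first equation of \eqref{sys} with $p(T)=\vp^{-1}P_2(\rho_1-\rho^u(T))$. Let $\Phi(u,\eta)$ be the set of measurable selections of $H_q(\nabla p)\times F(\rho^u)$. It is nonempty and convex.

If $(u_n,\eta_n)\to(u,\eta)$ weak$^*$, then $\rho^{u_n}\to\rho^u$ boundedly and pointwise for $t>0$. By (P3), also $\nabla p_n\to\nabla p$ uniformly. The subgradient inequalities, integrated over arbitrary measurable sets, therefore pass to weak$^*$ limits of selections. So $\Phi$ has closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point.
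\end{proof}

\noindent{\it Proof of {\rm(a)}.} For $u\in\cA$, formula \eqref{gap} with $v=u_\vp$ reads
\begin{equation}\label{gape}
\int_{Q_T}(\rho^u\Lambda_\vp+\Gamma_\vp)dtdx+\frac1\vp\big|P_1(\rho_1-\rho^{u_\vp}(T))\big|_2^2=J(u)-J(u_\vp)\le C .
\end{equation}
Along a sequence $\vp\to0$ we have $(u_\vp,\eta_\vp)\to(u^*,\eta)$ weak$^*$, and $\eta\in F(\rho^{u^*})$ as above. Since $P_1$ is injective, \eqref{stab} and \eqref{gape} give $u^*\in\cA$. By \eqref{stab} and the convexity of $L$,
$$J(u^*)\le\liminf J(u_\vp)\le J(u).$$
Thus $u^*$ solves \eqref{prob}.

Let $0<s<\Theta$. Choose $u\in\cA$ with $\theta(u)>s$, and $\delta>0$ such that the set $E$ in \eqref{setE}, with $s'=T$, has positive measure. On $E$ we have $\rho^u\ge c_\delta$ and $\Lambda_\vp\ge\delta|\nabla p_\vp|-2\sup|L|$. By \eqref{gape}, $\int_E|\nabla p_\vp|$ is bounded. Moreover, $p_\vp$ satisfies \eqref{ineq} with $R=C_0+\sup|L|$. Proposition \ref{p2} now gives
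$$\osc p_\vp(s)\le C(s),\qquad\forall s<\Theta,$$
uniformly in $\vp$.

Subtract from $p_\vp$ its mean at $t=0$. By (P4), the resulting functions are bounded in $\cW[0,\Theta)$. A subsequence converges, locally uniformly together with the gradients, to some $p\in\cW[0,\Theta)$. This limit solves the first equation of \eqref{sys}.

For any $u\in\cA$, define $\Lambda,\Gamma\ge0$ by means of $p$, $\eta$ and $v=u^*$. Then $\int\Gamma_\vp\to\int\Gamma$, and Fatou's lemma in \eqref{gape} yields
\begin{equation}\label{gap0}
\int_0^\Theta\!\!\int_\TT\rho^u\Lambda\,dxdt+\int_{Q_T}\Gamma\,dtdx\le J(u)-J(u^*).
\end{equation}
If $u$ is optimal, then $\Lambda=0$ and $\Gamma=0$. The first equality means that $u\in H_q(\nabla p)$. The second, together with $\eta\in F(\rho^{u^*})$, gives $\eta\in F(\rho^u)$.

\medskip\noindent{\it Proof of {\rm(b)} and {\rm(c)}.} Part (b) follows from \eqref{mix} and the definition of $\Theta$. If $u\in\cA$ takes values in $\lambda K$, then $\theta(u)=T$ and $\Lambda\ge(1-\lambda)a_0|\nabla p|-2\sup|L|$. By \eqref{gap0} and (P2), $\nabla p$ is integrable for $t\ge T/2$. It is bounded for $t\le T/2$.

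\medskip\noindent{\it Proof of {\rm(d)}.} Let $(v,p,\eta)$ solve \eqref{mfg} with $\nabla p\in L^1(Q_T)$, and let $u\in\cA$. The difference $z=\rho^u-\rho^v$ satisfies $\pp_tz-\nu\Delta z+\divv w=0$ with $w$ bounded, and $z(0)=z(T)=0$.

Fix $S<T$ and put $\tau=T-S$ and $Y(\sigma)=\nabla P_\sigma z(S)$. Duhamel's formula on $(S,T)$ gives $P_\tau z(S)=\divv W$ with $|W|_\infty\le C\tau$. Hence $|Y(2\tau)|_\infty\le C$. Duhamel's formula on $(0,S)$ gives
$$|Y'(\sigma)|_\infty\le C\int_0^S(\sigma+S-r)^{-2}dr\le\frac C\sigma .$$
Therefore $|Y(\sigma)|_\infty\le C(1+\log(2\tau/\sigma))$ for $\sigma\le\tau$. Since $z(S)=\divv\big(W-\nu\int_0^\tau Y\,d\sigma\big)$, we obtain
$$\Big|\int_\TT p(S)z(S)dx\Big|\le C(T-S)|\nabla p(S)|_1 .$$
As $\nabla p\in L^1(Q_T)$, the right side tends to zero along some sequence $S\to T$. By \eqref{gap},
$$J(u)-J(v)\ge\int_{Q_T}\Gamma\,dtdx\ge0 .$$
So $v$ is optimal. If $u$ is optimal too and $g$ is strictly convex, then $\Gamma=0$ forces $\rho^u=\rho^v$.\hfill$\Box$

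\section{Proof of Theorem \ref{t4}}

The two cases exclude each other, because $u\cdot q<h(q)$ when $q\ne0$ and $u$ is interior to $K$. For the same reason, \eqref{abn} and $\nabla\psi\ne0$ give $\Theta=0$, and the last assertion of (b) then follows from \eqref{mix}. We assume that (a) fails and construct $\psi$. The idea that a regular target keeps the multiplier from vanishing comes from the linear theory \cite{Fa}.

Let $\frac34\le\lambda<1$. By \eqref{stab} and \eqref{mix}, the set of final states of $\lambda K$-valued controls is compact and convex in $L^2$. It does not contain $\rho_1$. Hence there is a smooth $\phi$ such that $\int\phi\rho_1>\int\phi\rho^u(T)$ for all these controls. Let $\psi_\lambda$ solve
$$\pp_t\psi_\lambda+\nu\Delta\psi_\lambda+\lambda h(\nabla\psi_\lambda)=0,\qquad\psi_\lambda(T)=\phi .$$
Using in \eqref{dual} a $\lambda K$-valued control with $u\cdot\nabla\psi_\lambda=\lambda h(\nabla\psi_\lambda)$, we get
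\begin{equation}\label{sep}
\int_\TT\phi\rho_1\,dx>\int_\TT\psi_\lambda(0)\rho_0\,dx .
\end{equation}
By \eqref{dual} again, every $u\in\cA$ satisfies
\begin{equation}\label{al}
\int_{Q_T}\rho^u\big(h(\nabla\psi_\lambda)-u\cdot\nabla\psi_\lambda\big)dtdx\le(1-\lambda)\int_{Q_T}\rho^uh(\nabla\psi_\lambda)dtdx .
\end{equation}

Since $\rho_1$ is reachable, $\mu=\min\rho_1>0$. Since $\rho_1\in C^1$, there is a trigonometric polynomial $\zeta$ with $\nu|\nabla(\rho_1-\zeta)|_\infty\le a_0\mu/4$. Put
$$\chi(t)=\rho_1-\zeta+e^{\nu(t-T)\Delta}\zeta .$$
Then $\chi(T)=\rho_1$, $\int\chi(t)dx=1$, and $\chi\ge\mu/2$ on some interval $[s,T]$ with $0<s<T$. On this interval $\chi$ solves the Fokker--Planck equation with the drift $\nu\nabla(\rho_1-\zeta)/\chi$, which lies in $\frac12K$. By \eqref{dual}, \eqref{sep} and (P4),
\begin{align*}
\frac14\int_s^T\!\!\int_\TT\chi\,h(\nabla\psi_\lambda)dxdt&\le\int_\TT\psi_\lambda(s)\chi(s)dx-\int_\TT\phi\rho_1dx\\
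&<\max\psi_\lambda(s)-\min\psi_\lambda(0)\le\osc\psi_\lambda(s).
\end{align*}

In particular $\osc\psi_\lambda(s)>0$. Multiplying $\phi$ by a positive number and adding a constant, we arrange that $\psi_\lambda(s)$ has oscillation $1$ and mean $0$. Then $\nabla\psi_\lambda$ is bounded in $L^1((s,T)\times\TT)$. By Poincar\'e's inequality and (P4), $\psi_\lambda$ is bounded in $\cW[0,T)$. Since $\rho^u$ is bounded for $t\ge s$, the right side of \eqref{al} tends to $0$ as $\lambda\to1$.

Any limit point $\psi$ therefore satisfies \eqref{abn}, $\nabla\psi\in L^1(Q_T)$ and $\osc\psi(s)=1$. The function $\psi(t)$ is nonconstant for $t\ge s$ by (P4), and for $t<s$ by Proposition \ref{p1}. Finally, \eqref{log} shows that $\nabla\psi(t,\cdot)\ne0$ a.e.\hfill$\Box$

\bigskip\noindent{\it Proof of Corollary {\rm\ref{c5}}.} Follow the heat flow up to $T/2$, and then interpolate linearly to $\rho_1$. On $[T/2,T]$ this path $\rho$ has the bounded drift $(\nu\nabla\rho-\nabla\Delta^{-1}\pp_t\rho)/\rho$. So the infimum $a^*$ is finite. It is attained by \eqref{stab}, and it is positive because $\rho_1\ne P_T\rho_0$.

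For $K=B(0,a^*)$, case (a) of Theorem \ref{t4} is impossible, and case (b) gives the first assertion. For $a<a^*$ the set $\cA$ is empty. For $a>a^*$, Theorem \ref{t3}(c) applies.\hfill$\Box$

\section{Proof of Proposition \ref{p1}}\label{s7}

After translating and rescaling time, $p$ is a spatially periodic function on $[0,\tau]\times\rr^d$ with
$$|\pp_tp+\Delta p|\le M|\nabla p|,\qquad M=a/\nu .$$
It suffices to treat $\tau\le\min\{1,(8M)^{-2}\}$. Indeed, the first assertion can be iterated, and $\osc p$ is nondecreasing. In this section the constants depend only on $d$, unless a further dependence is indicated.

Let $\gamma_{x,\sigma}$ be the measure with density $G_\sigma(y-x)$, where $G_\sigma(y)=(4\pi\sigma)^{-d/2}e^{-|y|^2/4\sigma}$. For $0<\sigma\le8\tau$ put
$$V(t,x,\sigma)=\min_{c\in\rr}\int(p(t)-c)^2d\gamma_{x,\sigma},\quad D(t,x,\sigma)=\int|\nabla p(t)|^2d\gamma_{x,\sigma},\quad n=\frac{2\sigma D}V .$$
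The minimum is attained at the mean $\bar p$. The frequency $n$ is defined when $p(t)$ is not constant, and $n\ge1$ by the Gaussian Poincar\'e inequality. A {\it ray} is a curve $t\mapsto(t,x,\sigma)$ with $x$ fixed and $\sigma=t+\alpha$, $\alpha>0$.

We use two known inequalities (\cite{Pn}, \cite[Lemmas 2 and 3]{EFV}). They extend to our class of functions by mollification and cutoff. With $\gamma=\gamma_{x,\sigma}$, and with the derivative taken along a ray, they read
\begin{gather}
\frac d{dt}\,\frac{2\sigma\int|\nabla f|^2d\gamma}{\int f^2d\gamma}\ge-\frac{\sigma\int(\pp_tf+\Delta f)^2d\gamma}{\int f^2d\gamma},\label{poon}\\
\int\frac{|y-x|^2}{8\sigma}f^2d\gamma\le2\sigma\int|\nabla f|^2d\gamma+\frac d2\int f^2d\gamma .\label{hardy}
\end{gather}

\begin{lemma}\label{l1}
The function $p(t)$ is nonconstant for all $t\in[0,\tau]$. Along every ray,
\begin{equation}\label{ray}
\frac n2\le\sigma\frac d{dt}\log V\le\frac{3n}2,\qquad n(t)\le2n(t')\ \mbox{ for }t\le t'.
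\end{equation}
At each fixed time, for $\sigma<\sigma'$ and $\vartheta=4/29$,
\begin{gather}
|\nabla_x\log V|\le(2n/\sigma)^{1/2},\qquad|\sigma\pp_\sigma\log V|\le2n+d/2,\label{lip}\\
V(t,x,\sigma)\le(\sigma'/\sigma)^{d/2}\exp\Big(\frac{|x-x'|^2}{4(\sigma'-\sigma)}\Big)V(t,x',\sigma'),\label{har}\\
V(t,x,6\sigma)\le C\,V(t,x,\sigma)^\vartheta\,V(t,x,30\sigma)^{1-\vartheta}.\label{int}
\end{gather}
\end{lemma}

\begin{proof}
By (P4), the times at which $p(t)$ is nonconstant form an interval ending at $\tau$. We first work on this interval. Along a ray,
$$\dot V=2D+2\int(p-\bar p)(\pp_tp+\Delta p)d\gamma .$$
The last term is at most $2M\sqrt{VD}\le2M\sqrt{2\sigma}\,D\le D$ in absolute value. So $D\le\dot V\le3D$, which is the first part of \eqref{ray}.

By \eqref{poon} with $f=p-c$, the quantity $e^{M^2t/2}\,2\sigma D/\int(p-c)^2d\gamma$ is nondecreasing for each constant $c$. So is its supremum over $c$, which is $e^{M^2t/2}n$. This gives the second part of \eqref{ray}. Hence $\frac d{dt}\log V$ is bounded along a given ray. Thus $V$ cannot vanish at the left end of the interval, which is therefore $[0,\tau]$.

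The bounds \eqref{lip} follow from \eqref{hardy} and the formulas
$$\nabla_xV=2\int(p-\bar p)\nabla p\,d\gamma,\qquad\sigma\pp_\sigma V=\int(p-\bar p)^2\Big(\frac{|y-x|^2}{4\sigma}-\frac d2\Big)d\gamma .$$
Inequality \eqref{har} holds pointwise for the Gaussian densities, because
$$\frac{|y-x'|^2}{\sigma'}\le\frac{|y-x|^2}\sigma+\frac{|x-x'|^2}{\sigma'-\sigma}.$$

For \eqref{int}, let $c$ and $c'$ be the means of $p(t)$ for $\gamma_{x,\sigma}$ and $\gamma_{x,30\sigma}$. Then
$$(c-c')^2\le\int(p-c')^2d\gamma_{x,\sigma}\le CV(t,x,30\sigma),$$
so $\int(p-c)^2d\gamma_{x,30\sigma}\le CV(t,x,30\sigma)$. Since $G_{6\sigma}=CG_\sigma^\vartheta G_{30\sigma}^{1-\vartheta}$, it remains to apply H\"older's inequality to $\int(p-c)^2d\gamma_{x,6\sigma}$.
\end{proof}

The next lemma turns a single growth bound into a frequency bound at all nearby points and all smaller scales.

\begin{lemma}\label{l2}
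There is $C_1\ge1$ with the following property. If $0<s\le\tau$, $N\ge1$ and $V(s,x,8s)\le e^NV(0,x,s)$, then
$$n(t,y,\sigma)\le C_1N\qquad\mbox{for }|y-x|^2\le Ns,\quad0\le t<\sigma\le s/2 .$$
\end{lemma}

\begin{proof}
Put $A=V(0,x,s)$. Since $V$ increases along rays,
$$V(s/2,x,3s/2)\ge A,\qquad V(s/2,x,15s/2)\le e^NA .$$
By \eqref{int}, $V(s/2,x,s/4)\ge e^{-CN}A$. Let $\alpha=\sigma-t\in(0,s/2]$. Two applications of \eqref{har} give
$$V(s/2,y,s/2+\alpha)\ge e^{-CN}A,\qquad V(s,y,s+\alpha)\le e^{CN}A .$$
Integrate \eqref{ray} from $s/2$ to $s$ along the ray through $(t,y,\sigma)$. This gives $n(t,y,\sigma)/12\le CN$.
\end{proof}

Let $N\ge1$. We call a closed cube $Q\subset\rr^d$ of side $\ell$ {\it $N$-regular} if $\ell^2/N\le\tau$ and
$$n(t,y,\sigma)\le N\qquad\mbox{for }y\in Q,\quad0\le t<\sigma\le\ell^2/N .$$
All cubes have sides parallel to the axes. Subcubes of an $N$-regular cube are $N$-regular. We set $D(0,y,0)=|\nabla p(0,y)|^2$ and $S(Q)=\max_Q|\nabla p(0,\cdot)|^2$.

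\begin{lemma}\label{l3}
There is $\kappa\in(0,\frac12]$ such that every $N$-regular cube $Q$ of side $\ell$ has the following properties.
\begin{itemize}
\item[\rm(a)] If $x\in Q$, $0<r\le\ell$, $\sigma=\kappa r^2/N$ and $0\le s<\sigma$, then
$$\int_{B(x,r)}D(0,y,s)\,\gamma_{x,\sigma-s}(dy)\ge\tfrac12D(0,x,\sigma).$$
\item[\rm(b)] If $Q'\subset Q$ is a cube of side $\beta\ell$, then $0<S(Q)\le e^{C_\beta N}S(Q')$.
\item[\rm(c)] If $y,y'\in Q$ and $|y-y'|\le\ell/(2\sqrt N)$, then
$$|\nabla p(0,y)-\nabla p(0,y')|^2\le e^{CN}S(Q)\,|y-y'|/\ell .$$
\end{itemize}
\end{lemma}

\begin{proof}
For $y\in Q$ and $\sigma\le\ell^2/N$ we have $V\le2\sigma D\le NV$ at $(0,y,\sigma)$. So \eqref{lip} controls the variation of $D$ as well as that of $V$.

(a) By the semigroup property, the integral over $\rr^d$ equals $D(0,x,\sigma)$. For $|z|>r$ we have $G_{\sigma-s}(z)\le2^{d/2}e^{-r^2/8\sigma}G_{2(\sigma-s)}(z)$. The integral outside $B(x,r)$ is therefore at most
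$$2^{d/2}e^{-N/8\kappa}D(0,x,2\sigma-s)\le e^{CN-N/8\kappa}D(0,x,\sigma).$$
Here $C$ is independent of $\kappa$, since $\sigma\le2\sigma-s\le2\sigma$. It suffices to take $\kappa$ small.

(b), (c) Let $\sigma=\ell^2/N$ and $y\in Q$. Consider the ray $(t,y,t+\sigma/2)$, $0\le t\le\sigma/2$. Along it, $V(t)\le e^{CN}V(0)$ by \eqref{ray}. Moreover,
$$\Big|\frac d{dt}\bar p\Big|^2\le M^2D\le M^2\dot V,$$
so $|\bar p(t)-\bar p(0)|^2\le V(t)$. Hence the mean square of $p-\bar p(0)$ on the cylinder $[0,\sigma/2]\times B(y,\sqrt\sigma)$ is at most $e^{CN}\sigma D(0,y,\sigma/2)$.

Since $M^2\sigma\le1$, the rescaled interior estimates for the backward equation \cite{LSU} give
$$|\nabla p(0,y)|^2+\sqrt\sigma\,[\nabla p(0,\cdot)]^2_{C^{1/2}(B(y,\sqrt\sigma/2))}\le e^{CN}D(0,y,\sigma/2).$$
Let $x'$ be the centre of $Q'$ and $r=\beta\ell/2$. By \eqref{lip}, and then by (a) with $s=0$,
$$0<D(0,y,\sigma/2)\le e^{C_\beta N}D(0,x',\kappa r^2/N)\le2e^{C_\beta N}S(Q').$$
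This proves (b). Taking $Q'=Q$ proves (c).
\end{proof}

We now find, at the same time $t=0$, a subcube on which the frequency bound is halved. It is located by averaging, using the semigroup property of the Gaussians.

\begin{lemma}\label{l4}
There are $N_0\ge2$ and $\beta\in(0,1)$ such that every $N$-regular cube of side $\ell$, with $N\ge N_0$, contains an $(N/2)$-regular cube of side $\beta\ell$.
\end{lemma}

\begin{proof}
Let $x$ be the centre of the cube and $r=\ell/4$. Put $\sigma=\kappa r^2/N$ and $s=\delta\sigma$, where $\delta\le\frac18$ will be chosen below. By Lemma \ref{l3}(a) and $1\le n\le N$,
$$\int_{B(x,r)}V(0,y,s)\,\gamma_{x,\sigma-s}(dy)\ge\frac sND(0,x,\sigma)\ge\frac\delta{2N}V(0,x,\sigma).$$
On the other hand,
$$\int_{\rr^d}V(s,y,8s)\,\gamma_{x,\sigma-s}(dy)\le V(s,x,\sigma+7s)\le e^{C_2\delta N}V(0,x,\sigma).$$
The first inequality comes from using one constant $c$ for all $y$. For the second, use \eqref{ray} from $(0,x,\sigma)$ to $(s,x,\sigma+s)$, and then \eqref{lip} up to $\sigma+7s\le\ell^2/N$. Comparing the two displays, we find $y\in B(x,r)$ with
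$$V(s,y,8s)\le\frac{2N}\delta\,e^{C_2\delta N}\,V(0,y,s).$$

Fix $\delta$ with $C_2\delta\le1/(4C_1)$. Then fix $N_0\ge2C_1$ such that $\log(2N/\delta)\le N/(4C_1)$ for all $N\ge N_0$. Lemma \ref{l2} now applies at $y$, with $N/(2C_1)$ in place of $N$. It gives $n(t,y',\sigma')\le N/2$ whenever
$$|y'-y|^2\le\frac{\kappa\delta\ell^2}{32C_1},\qquad0\le t<\sigma'\le\frac{\kappa\delta\ell^2}{32N}.$$
For small $\beta=\beta(d)\le\frac12$, the cube of centre $y$ and side $\beta\ell$ is therefore $(N/2)$-regular and lies in the given cube.
\end{proof}

\begin{lemma}\label{l5}
If $Q$ is $N$-regular, then
$$\frac1{|Q|}\int_Q\log\frac{S(Q)}{|\nabla p(0,y)|^2}\,dy\le CN .$$
\end{lemma}

\begin{proof}
Fix $A<\infty$. Let $m(N)\in[0,A]$ be the supremum, over all $N$-regular cubes $Q$, of the mean over $Q$ of
$$f_Q=\min\Big\{A,\ \log\frac{S(Q)}{|\nabla p(0,\cdot)|^2}\Big\}.$$
Divide such a cube into $k^d$ equal subcubes $Q'$, where the integer $k=k(d)\ge2/\beta$ is large. By Lemma \ref{l3}(b), $f_Q\le CN+f_{Q'}$ on each $Q'$.

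If $N\ge N_0$, one of the subcubes is $(N/2)$-regular by Lemma \ref{l4}. Hence
$$m(N)\le CN+k^{-d}m(N/2)+(1-k^{-d})m(N),$$
that is, $m(N)\le Ck^dN+m(N/2)$.

If $N<N_0$, consider a subcube $Q'$ containing a point where $S(Q)$ is attained. For $k$ large, Lemma \ref{l3}(c) gives $|\nabla p(0,\cdot)|^2\ge S(Q)/4$ on $Q'$. The same computation then gives $m(N)\le Ck^dN+\log4$.

Summing a geometric series, we get $m(N)\le CN$ with $C$ independent of $A$. Now let $A\to\infty$.
\end{proof}

\noindent{\it Proof of Proposition {\rm\ref{p1}} $($continued$)$.} Put $o_0=\osc p(0)$, which is positive by Lemma \ref{l1}, and $o_\tau=\osc p(\tau)$. The interior gradient estimate and (P4) give
$$d^{-1/2}o_0\le|\nabla p(0)|_\infty\le C\tau^{-1/2}o_\tau .$$
For every constant $c$ we have $|p(0)-c|\ge o_0/4$ on a ball of the torus of radius $o_0/(4|\nabla p(0)|_\infty)$. Let $x$ be the centre of $Q_0=[0,1]^d$. Since $G_\tau(\cdot-x)\ge e^{-C/\tau}$ on $Q_0$, we obtain
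$$V(0,x,\tau)\ge e^{-C/\tau}o_0^2\,(o_0/o_\tau)^d,\qquad V(\tau,x,8\tau)\le o_\tau^2 .$$
Thus Lemma \ref{l2} applies with $s=\tau$ and $N=C(1/\tau+\log(o_\tau/o_0))$. We take $C$ so large that $N\tau\ge d+2$. Then $Q_0$ is $C_1N$-regular, and Lemma \ref{l5} gives \eqref{log}.\hfill$\Box$

\end{document}
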